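\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Bounded Cooperation and the Strong Converse in\\ Multiterminal Source Coding: Two Encoders versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed lossy coding of finite-alphabet memoryless sources with one joint single-letter distortion measure is studied under the criterion of vanishing excess-distortion probability. Three is shown to be the smallest number of encoders for which a bounded number of cooperation bits per block can enlarge the rate-distortion region. For two encoders, a new covering lemma shows that such cooperation is useless for every source. For three encoders, a source is constructed for which one bit suffices, and for which the strong converse fails at any prescribed error probability in $(0,1)$. This source does not have full support. For two encoders, the strong converse is proved only for codes that succeed on a product set of nonvanishing probability.
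\end{abstract}

\section{Introduction}

In multiterminal source coding, $M$ encoders observe correlated sources and describe them separately to one decoder, which has to meet a fidelity criterion. The special cases of Slepian and Wolf \cite{SW} and of Wyner and Ziv \cite{WZ} have single-letter solutions, while for the general problem \cite{Berger} none is known. Yang and Qiu gave information-spectrum formulas under the maximum distortion criterion \cite{YQ1} and, by an enhanced covering lemma, under one average distortion criterion \cite{YQ2}. These formulas cover arbitrary sources, but they do not tell us whether memoryless sources have a sharp threshold. Two questions are therefore natural. Does the strong converse hold, so that a constant error probability gives no gain in rate? And can a few bits exchanged by the encoders, once per block, change the region?

Strong converses are known for coded side information \cite{AGK,GE}, and for Wyner--Ziv coding and several function computation problems \cite{TW,Watanabe}. These proofs use single-letter descriptions of the region. Kosut and Kliewer \cite{KK} related the two questions for channel networks, and Langberg and Effros \cite{LE} showed that one bit can enlarge a capacity region defined by the \emph{maximal} error probability. In source coding, the error probability is averaged over the source.

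In this paper, we find the exact number of encoders at which bounded cooperation starts to matter, for finite-alphabet memoryless sources under the excess-distortion criterion. With two encoders it never helps (Theorem~\ref{th:two}). With three encoders, one bit can reduce a positive distortion to zero, and the strong converse fails (Theorem~\ref{th:three}). The example has large alphabets, a distribution with zeros, and a joint distortion measure. The unrestricted strong converse for two encoders is not settled here.

Section~\ref{sec:cover} proves a covering lemma that moves two correlated sequences into a product set without communication. Section~\ref{sec:rigid} proves a rigidity lemma, which says that no approximate finite field can solve almost all equations $w^2+w=ab+c$. Section~\ref{sec:msc} derives the coding theorems. Logarithms are binary, and $d_H$ denotes Hamming distance.

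\section{Covering Lemma}\label{sec:cover}

For one terminal, the required statement is Marton's form of the blowing-up lemma, which we recall first.

\begin{lemma}[\cite{Marton}]\label{le:marton}
Let $K^n$ have independent letters and $\Pr\{K^n\in\mathcal D\}\ge\mu$. Then $K^n$ can be coupled with a sequence $\tilde K^n$, distributed as $K^n$ conditioned on $\mathcal D$, so that $\E\,d_H(K^n,\tilde K^n)\le\sqrt{(n/2)\ln(1/\mu)}$.
\end{lemma}

If two terminals apply this lemma separately, they may produce a pair that the source never emits. To prevent this we use a theorem of Mossel. Let $f=\sum_U f_U$ be the Efron--Stein decomposition of a function of independent letters. Call $f$ \emph{$(D,\tau)$-regular} if $\sum_{U\ni t,\,|U|\le D}\|f_U\|_2^2\le\tau$ for all $t$. Call a joint law \emph{connected} if its bipartite support graph is connected, in which case its maximal correlation is below one.

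\begin{lemma}[from Theorem 1.14 and Proposition 1.15 in \cite{Mossel}]\label{le:mossel}
Fix $\theta>0$ and a finite list of connected laws on finite sets. There are $\beta,\tau>0$ and $D$ with the following property. Let the pairs $(X_t,W_t)$, $t\le n$, be independent with laws from the list. If $f(X^n)$ and $h(W^n)$ take values in $[0,1]$ and have means at least $\theta$, and $f$ is $(D,\tau)$-regular, then $\E[fh]\ge\beta$.
\end{lemma}

We now state the covering lemma for two terminals.

\begin{lemma}\label{le:cover}
Let $(X^n,Y^n)$ be i.i.d.\ with law $P$ on a finite set, and let $\mu,\gamma\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$. Whenever $P^n(A\times B)\ge\mu$, there is a pair of random functions $(F_n,G_n)$, independent of the source, such that $X'=F_n(X^n)$ and $Y'=G_n(Y^n)$ satisfy
\begin{gather}
\E\,d_H\bigl((X',Y'),(X^n,Y^n)\bigr)\le\gamma n,\label{eq:c1}\\
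\Pr\{(X',Y')\notin (A\times B)\setminus\mathcal E\}\le\gamma+CP^n(\mathcal E)\quad\text{for every set }\mathcal E.\label{eq:c2}
\end{gather}
\end{lemma}

\begin{proof}
Let $K_t$ be the component of the support graph of $P$ that contains $(X_t,Y_t)$. Both terminals know it, and the conditional laws $P_\kappa$ given $K_t=\kappa$ are connected. We modify the pair in three stages, using shared randomness.

First, let $\mathcal D=\{\kappa^n:P^n(A\times B\mid\kappa^n)\ge\mu/2\}$. This set has probability at least $\mu/2$. Both terminals generate the same $\tilde K^n$ from $K^n$ by Lemma~\ref{le:marton}. Wherever $\tilde K_t\ne K_t$, they replace the pair by a shared sample from $P_{\tilde K_t}$. The new pair has law $P^n$ conditioned on $K^n\in\mathcal D$. From now on we condition on $\tilde K^n=\kappa^n$.

Second, we make $f=1_A$ and $g=1_B$ regular, with the constants $D,\tau$ specified below. We use a standard energy increment (see \cite{Jones}). The energy $\sum_U2^{-|U|}\|f_U\|_2^2$ lies in $[0,1]$, and revealing letter $t$ raises its expectation by $\sum_{U\ni t}2^{-|U|}\|f_U\|_2^2$. As long as the restriction of $f$ or of $g$ is not regular, reveal the pair of letters at a violating position. Each step raises the expected sum of the two energies by at least $2^{-D}\tau$. So with probability at least $1-\mu/4$ we stop within $L=\lceil 2^{D+3}/(\tau\mu)\rceil$ steps. Hence there is an outcome with at most $L$ revealed pairs under which $A\times B$ has conditional probability at least $\mu/4$. The terminals overwrite these positions with this outcome. Now $f$ and $g$ are regular and have means at least $\mu/4$. The overall law of the pair is at most $2\mu^{-1}p^{-L}P^n$, where $p$ is the least positive value of $P$.

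Third, label the other positions independently by $1$, $2$ or $0$, with probabilities $\gamma/4$, $\gamma/4$ and $1-\gamma/2$. At a position labelled $1$, a shared fresh sample from the $Y$-marginal of $P_{\kappa_t}$ replaces $Y_t$, and terminal 1 redraws $X_t$ from $P(\cdot\mid Y_t)$. Positions labelled $2$ are treated symmetrically. So far the law is unchanged.

Put $W_t=(1,Y_t)$ if the label is $1$ and $W_t=(0,X_t)$ otherwise. Terminal 1 knows $W^n$ before it draws, and each $(X_t,W_t)$ has a connected law from a fixed finite list. Take $\beta,D,\tau$ from Lemma~\ref{le:mossel} for these laws and their counterparts at terminal 2, with $\theta=\min(\mu,\gamma)/4$. Let $\alpha=\E[f\mid W^n]$ and $h=1\{\alpha<\beta\}$. Since $\E[fh]=\E[\alpha h]<\beta$, the lemma gives $\Pr\{\alpha<\beta\}<\theta$. The same holds at terminal 2.

Finally, let each terminal draw its letters conditioned on landing in its own set, whenever this is possible. The two draws are conditionally independent. Outside an event of probability $2\theta$, both terminals succeed and the conditioning multiplies probabilities by at most $\beta^{-2}$. This proves \eqref{eq:c2} with $C=2\mu^{-1}p^{-L}\beta^{-2}$. The expected number of changed positions is at most $O(\sqrt n)+L+\gamma n/2$, which proves \eqref{eq:c1}.
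\end{proof}

\begin{remark}
The third stage needs one terminal to have some freedom while the letter of the other is fixed. For three terminals holding $S_1$, $S_2$ and $S_1+S_2$, any two letters determine the third. Our counterexample uses such a source.
\end{remark}

\section{Rigidity Lemma}\label{sec:rigid}

Let $\R$ be a finite commutative $\F_2$-algebra with unit, and let $V$ be an $\F_2$-space of dimension $N$. Let $\ell:V\to\R$, $P:\R\to V$ and $Q:V\to V$ be $\F_2$-linear. For $y\in\R$ and $a,z\in V$, define
\[
A_yz=P(y\cdot\ell z),\qquad B(a,z)=A(a)z=A_{\ell a}z,\qquad F(z)=B(z,z).
\]
The map $F$ is additive, because $B$ is symmetric. Fix $k\ge1$. Given \emph{operands} $\omega=(\alpha_j,\beta_j,\gamma_j)_{j=1}^k\in\R^{3k}$ and a \emph{witness} $w\in\R$, put $Y_0=A_w$ and $Y_j=A_{\beta_j}A_{\alpha_j}+A_{\gamma_j}$. The \emph{test maps} are the linear maps
\begin{equation}\label{eq:lin}
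P\ell+I,\qquad QF+I,\qquad A_{\alpha_1\beta_1}+A_{\beta_1}A_{\alpha_1},\qquad\prod_{j=1}^k(Y_0^2+Y_0+Y_j)
\end{equation}
and the bilinear maps
\begin{equation}\label{eq:bil}
(z,z')\mapsto Y_jB(z',z)+B(z',Y_jz),\qquad 0\le j\le k.
\end{equation}
The \emph{defect} of a map is $-\log$ of the probability that it vanishes on uniform arguments. For a linear map this is its rank. Let $\Delta(\omega)$ be the minimum over $w$ of the largest defect of a test map.

Finite fields often have $\Delta=0$, by the construction of D.~V. and G.~V. Chudnovsky \cite{CC}.

\begin{lemma}\label{le:field}
Let $\A=\F_{256}^{144}$, $n\ge2$, $\R=\A^n$ and $V=\F_{256^n}$. There are $\ell,P,Q$ with the following property. If $(\alpha_j,\beta_j,\gamma_j)=(\ell a_j,\ell b_j,\ell c_j)$ for all $j$, and $\Tr_{V/\F_2}(a_jb_j+c_j)=0$ for some $j$, then $\Delta(\omega)=0$.
\end{lemma}

\begin{proof}
Choose $i$ with $n\le16^i<16n$. By \cite{GS}, there is a function field over $\F_{256}$ of genus $g\le16^i$ with at least $15\cdot16^i$ rational places. Since $2g+1\le15\cdot16^{n-1}$, it has a place $\mathfrak p$ of degree $n$ \cite[Cor.~5.2.10]{Sti}. Let $D$ be $n+2g-1$ times a rational place. By the Riemann--Roch theorem, evaluation at $\mathfrak p$ maps $\mathcal L(D)$ onto $V$. Evaluation at $3\deg D+1\le9\cdot16^i<144n$ other rational places, padded with zeros, embeds $\mathcal L(3D)$ in $\R$.

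Let $\ell$ be a linear section $V\to\mathcal L(D)$ followed by this embedding, and let $P$ be a linear extension of evaluation at $\mathfrak p$. Then $P(\ell a_1\cdots\ell a_r)=a_1\cdots a_r$ for $r=1,2,3$. Let $Q$ be the square root. If $a_jb_j+c_j$ has trace zero, it equals $v^2+v$ for some $v\in V$, and $w=\ell v$ annihilates all the test maps.
\end{proof}

For uniform $a_j,b_j,c_j$, the hypothesis of Lemma~\ref{le:field} fails with probability $2^{-k}$. The rigidity lemma says that no choice of $\R,\ell,P,Q$ removes this failure, even approximately.

\begin{lemma}\label{le:rigid}
There is a constant $C_k$, depending only on $k$, with the following property. If the law of $\omega$ is invariant under adding an element of $\ell V$ to any one $\alpha_j$ or $\beta_j$, then $N\le C_k(1+\E\Delta(\omega))$.
\end{lemma}

We need three known facts. The first goes back to Flanders \cite{Flanders}, the second to Haramaty and Shpilka \cite{HS}, and the third to Lampert \cite{Lampert}.

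\begin{lemma}\label{le:facts}
\textup{(i)} If $M_0$ has maximal rank in a linear space of matrices over an infinite field, then every member maps $\ker M_0$ into $\im M_0$.

\textup{(ii)} If all members of an additive group of matrices over a field have rank at most $r$, then all members of its linear span have rank at most $4r$.

\textup{(iii)} If a bilinear map $E$ over $\F_2$ has defect at most $r$, then $\rk E(\cdot,z')\le4r$ for all $z'$ in a subspace of codimension at most $2r$.
\end{lemma}

\begin{proof}
In (i) and (ii), write a member of maximal rank $r_0$ as $M_0=\diag(I,0)$, and let $\bar M$ be the lower right block of a member $M$.

(i) The minors of order $r_0+1$ of $M_0+tM$ vanish. Their terms linear in $t$ give $\bar M=0$.

(ii) Keep only the rows and columns of $I$ and of a maximal invertible submatrix of $\bar M$, of order $r_1$. Let $S$ be the Schur complement of that submatrix in $M$. Then
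\[
2r_0\ge\rk M+\rk(M+M_0)\ge2r_1+\rk S+\rk(S+I)\ge2r_1+r_0.
\]
So the blocks $\bar M$ have rank at most $r_0/2$. By induction, in suitable bases all members vanish outside $2r$ rows and $2r$ columns.

(iii) Draw $(z,z')$ uniformly from the zeros of $E$. Then $2^{\rk E(\cdot,z')}$ and $2^{\rk E(z,\cdot)}$ have means at most $2^r$. Given $z$, the vector $z'$ is uniform on $\ker E(z,\cdot)$. By Jensen's inequality, for some $z$ this kernel has codimension at most $2r$ and $\rk E(\cdot,z')$ averages at most $2r$ on it. Every element of the kernel is a sum of two uniform elements, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:rigid}]
Put $d=1+\E\Delta(\omega)$. Implied constants depend only on $k$. A subspace is \emph{small} if its dimension is $O(d)$, and \emph{large} if its codimension is $O(d)$. We write $M\approx M'$ if $\rk(M-M')=O(d)$. Extend scalars to the algebraic closure $\K$ of $\F_2$, and put $\bar V=V\otimes\K$. Then $F$ is additive on $\bar V$ and $F(tz)=t^2F(z)$.

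\emph{Step 1: approximate associativity.}
Fix $a,b\in V$. Adding $0$ or $\ell a$ to each $\alpha_j$, and $0$ or $\ell b$ to each $\beta_j$, gives $4^k$ translates of $\omega$ with the same law. Hence
\begin{equation}\label{eq:cube}
\text{for some value of $\omega$, all $4^k$ translates have }\Delta\le4^kd.
\end{equation}
In particular, $P\ell\approx I$ and $F$ has a small kernel. Put $T(z,a,b)=P(\ell z\cdot\ell a\cdot\ell b)$. Summing the third map in \eqref{eq:lin} over four translates gives
\begin{equation}\label{eq:assoc}
T(\cdot,a,b)\approx A(b)A(a).
\end{equation}
By Lemma~\ref{le:facts}(ii), applied in $a$ and then in $b$, this holds for all $a,b\in\bar V$. Consequently $A(a)A(b)\approx A(b)A(a)$.

\emph{Step 2: a four-linear form with flattenings of rank $N+O(d)$.}
The map $E(z,a,b)=T(z,a,b)+A(b)B(z,a)$ is symmetric in $z,a$. Choose $a_0,b_0$ such that $M_0=E(\cdot,a_0,b_0)$ has maximal rank. The space $N_0=\im M_0$ is small by \eqref{eq:assoc}.

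The matrix $E(\cdot,a_0+sa,b_0+tb)$ attains its generic rank at $s=t=0$. By Cramer's rule, every $z\in\ker M_0$ therefore extends to a power series $z+sz_1+tz_2+stz_3+\cdots$ in its kernel. Comparing coefficients gives
\begin{gather*}
E(z,a,b_0)=M_0z_1,\qquad E(z,a_0,b)=M_0z_2,\\
E(z,a,b)=E(z_1,a_0,b)+E(z_2,a,b_0)+M_0z_3.
\end{gather*}
If also $a\in\ker M_0$, then $E(z_2,a,b_0)=E(a,z_2,b_0)\in N_0$ by the first identity. So for $z,a\in\ker M_0$ and all $b$,
\begin{equation}\label{eq:flat}
T(z,a,b)\equiv A(b)B(z,a)+E(z_1,a_0,b)\pmod{N_0}.
\end{equation}
By the second identity, only the class of $z_1$ modulo $\ker M_0$ matters. This class does not depend on $b$.

Let $K=\{z\in\ker M_0:P\ell z=z\}$, a large subspace. Adjoin a symbol $1$, with $\ell1$ the unit of $\R$. Put $V_1=V_2=V_3=K\oplus\K1$ and $V_4=N_0^\perp\subset\bar V^*$, and define
\[
\Phi(z,a,b,\lambda)=\lambda T(z,a,b).
\]
For $z,a\in K$, the form $\Phi(z,a,\cdot,\cdot)$ depends linearly on $(B(z,a),z_1)\in\bar V\oplus\bar V/\ker M_0$, by \eqref{eq:flat} and $T(z,a,1)=B(z,a)$. The form $\Phi(z,1,\cdot,\cdot)$ is the one corresponding to $(z,0)$. So $\Phi$ has rank at most $N+O(d)$ as a pairing of $V_1\otimes V_2$ with $V_3\otimes V_4$. By symmetry, the same holds for the other two ways of pairing the four spaces.

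Next we choose $x_i\in V_i$ such that fixing any two arguments $x_i,x_j$ leaves a bilinear form of rank $N-O(d)$. Take $x_1=x_2=x_3=1$, which settles the pairs $i,j\le3$. Choose $N-O(d)$ vectors $v_p\in K$ with the $F(v_p)$ independent modulo $N_0$. Consider $\det[\lambda B(v_p,v_q)]$ as a polynomial in $\lambda\in V_4$, in coordinates that include the $\lambda F(v_p)$. The terms of a permutation and of its inverse cancel unless it is an involution. An involution other than the identity contributes a multiple of the square of a linear form, hence no square-free monomial. So the monomial $\prod_p\lambda F(v_p)$ survives. Let $x_4$ be a point where the determinant is nonzero.

\emph{Step 3: an exact algebra.}
Let $\{i,j,p,q\}=\{1,2,3,4\}$. Let $H_{ij}$ be the quotient of $V_i\otimes V_j$ by the kernel of its pairing $\langle\cdot,\cdot\rangle$ with $V_p\otimes V_q$, and write $uv$ for the class of $u\otimes v$. Products of subspaces denote spans. By Step 2, the subspace $x_iV_j$ is large in $H_{ij}$, and
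\begin{equation}\label{eq:inj}
\{h\in H_{ij}:\langle h,x_pV_q\rangle=0\}\text{ is small.}
\end{equation}

For $y\in V_j$, the map $u\mapsto uy$ from $V_i$ to $H_{ij}/(x_iV_j+V_ix_j)$ has rank $O(d)$. Choose $y_j\in V_j$ that maximizes this rank for all $i\ne j$, and let $K_i$ be the intersection of the three resulting kernels in $V_i$. Then $K_i$ is large and contains $x_i$. By Lemma~\ref{le:facts}(i),
\begin{equation}\label{eq:span1}
K_iV_j\subset x_iV_j+V_ix_j+V_iy_j.
\end{equation}
The same argument for the maps $K_i\to H_{ij}/K_ix_j$, with $y\in K_j$, gives $y_j'\in K_j$ and large subspaces $K_i'\subset K_i$ such that
\begin{equation}\label{eq:span2}
K_i'K_j\subset K_ix_j+K_iy_j'.
\end{equation}
Let $\G_i$ be the list $(x_i,y_i,y_i')$. A \emph{multiplier} $\rho$ assigns an element $g^\rho\in K_i'$ to each $g\in\G_i$, in such a way that every $g\in\G_i$ and $h\in\G_j$ with $i\ne j$ are \emph{compatible}: $g^\rho h=gh^\rho$.

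We claim that there are multipliers $\rho_a$ with $x_1^{\rho_a}=a$, depending linearly on $a$ in a large subspace $X\subset V_1$. We shrink $X$ a bounded number of times, keeping it large. Since $x_iV_j$ is large, we can define $g^\rho$ linearly in $a$ so that each $g\notin\G_1$ is compatible with $x_1$, and $y_1,y_1'$ are compatible with $x_2$. If $g\in\G_i$ and $h\in\G_j$ are both compatible with $x_p$, then
\[
\langle g^\rho h,x_pv\rangle=\langle gh,x_p^\rho v\rangle=\langle gh^\rho,x_pv\rangle\qquad(v\in V_q).
\]
By \eqref{eq:inj}, $g$ and $h$ become compatible after shrinking $X$. Using this with $p=1$, then $p=2$, then $p=3$ makes all pairs compatible. One more shrinking ensures $g^\rho\in K_i'$, and the claim follows.

Put $U_{ij}=\G_iK_j+K_i\G_j$ and $H=U_{12}/(U_{12}\cap U_{34}^\perp)$. The space $U_{ij}$ has generators $gv$, with $g$ in one of the two lists and $v$ in the opposite space $K_i$ or $K_j$. By \eqref{eq:span2}, $g^\rho v\in U_{ij}$. For generators $gv$ of $U_{12}$ and $hv'$ of $U_{34}$, compatibility gives
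\[
\langle g^\rho v,hv'\rangle=\langle gv,h^\rho v'\rangle.
\]
Hence $gv\mapsto g^\rho v$ is a well-defined operator on $H$, also denoted by $\rho$.

These operators commute. Indeed, $\langle\sigma\rho(gv),hv'\rangle=\langle g^\rho h^\sigma,vv'\rangle$. By \eqref{eq:span1}, $vv'$ is a combination of products $fu$ in which $f$ belongs to one of the two remaining lists. For such a product,
\[
\langle g^\rho h^\sigma,fu\rangle=\langle gh^\sigma,f^\rho u\rangle=\langle g^\sigma h,f^\rho u\rangle=\langle g^\sigma h^\rho,fu\rangle,
\]
so the expression is symmetric in $\rho$ and $\sigma$.

Let $\mathcal S$ be the unital algebra generated by the $\rho_a$, modulo the annihilator of $h_0=x_1x_2\in H$. It is commutative, of dimension at most $N+O(d)$. Shrink $X$ so that $X\subset K\cap K_2$. For $a,z\in X$, the symmetry of $\Phi$ gives $\rho_zh_0=zx_2=x_1z$, and so $\rho_a\rho_zh_0=az$. Pairing $sh_0$ with $x_3K_4$ defines a linear map $\kappa:\mathcal S\to\bar V/N_1$, where $N_1=K_4^\perp$ is small, such that
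\begin{equation}\label{eq:kappa}
\kappa(\rho_z)=z,\qquad\kappa(\rho_a\rho_z)=B(a,z)\qquad(a,z\in X).
\end{equation}

\emph{Step 4: diagonalization.}
By \eqref{eq:kappa}, $\kappa(\rho_z^2)=F(z)$. So the squares in $\mathcal S$ form a subspace of dimension $N-O(d)$, and the ideal $\mathcal I=\{s:s^2=0\}$ is small. Choose $y\in\mathcal I$ with $\dim\mathcal Sy$ maximal. Its annihilator $\mathcal J$ is large. Lemma~\ref{le:facts}(i) gives $\mathcal J\mathcal I\subset\mathcal Sy$, whence $\mathcal J^2\mathcal I=0$. If $s\in\mathcal J$ is nilpotent of index $\nu$, then $s^{\lceil\nu/2\rceil}\in\mathcal I$, so $\nu\le\lceil\nu/2\rceil+2$ and $s^8=0$. The kernel of the third iterate of squaring has dimension at most $3\dim\mathcal I$. Thus the nilradical of $\mathcal S$ is small.

The map $z\mapsto\rho_z$ has a small kernel. Therefore $N-O(d)$ characters of $\mathcal S$ induce independent linear forms on $X$, and their common kernel in $\mathcal S$ is small. Extend these forms to a system of coordinates $\bar V\cong\K^N$. Fix $a\in X$. For $z$ in a large subspace we have $z,\diag(a)z\in X$, and $\rho_{\diag(a)z}-\rho_a\rho_z$ lies in that common kernel. So it vanishes for $z$ in a large subspace, and applying $\kappa$ gives
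\begin{equation}\label{eq:diagX}
A(a)\approx\diag(a)\qquad(a\in X).
\end{equation}

Now let $\mathcal W$ be a linear space of matrices with $W\diag(c)\approx\diag(c)W$ for all $W\in\mathcal W$ and all $c$ in a large subspace. We claim that $W\approx D(W)$ for a linear map $D$ into diagonal matrices. Delete $O(d)$ indices so that the subspace projects onto the remaining coordinates. Taking $c$ to be an indicator vector shows that $\rk W_{IJ}=O(d)$ for all disjoint index sets $I,J$. Choose $W^0\in\mathcal W$ and disjoint $I,J$ with $W^0_{IJ}$ invertible and $|I|$ maximal, and let $C$ be the set of the other indices. By maximality, $W_{CC}-W_{CJ}W_{IJ}^{-1}W_{IC}$ is diagonal whenever it is defined. Its derivative at $W^0$ in the direction $W$ is thus diagonal and linear in $W$, and differs from $W_{CC}$ by rank at most $3|I|$. This proves the claim.

By Step 1 and \eqref{eq:diagX}, the claim applies to $\mathcal W=A(\bar V)$. We obtain linear forms $\xi=(\xi_1,\dots,\xi_N)$ with
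\begin{equation}\label{eq:diag}
A(a)\approx\diag\xi(a)\qquad(a\in\bar V).
\end{equation}
Comparison with \eqref{eq:diagX} at a generic $a\in X$ shows that all but $O(d)$ of the $\xi_i$ agree on $X$ with the coordinate forms. After changing $O(d)$ of them, we may therefore assume that the $\xi_i$ form a basis of $\bar V^*$. By Lemma~\ref{le:facts}(ii) and (iii), the claim also applies to each $Y_j$ whose map \eqref{eq:bil} has defect $O(d)$. Such a $Y_j$ satisfies $Y_j\approx A(v)$ for some $v\in\bar V$.

\emph{Step 5: the Galois action.}
Let $\sigma$ be a power of the Frobenius automorphism of $\K$. In averages, its exponent is uniform modulo a common multiple of the degrees of the numbers involved. It acts on $\bar V$, and it conjugates $A(a)$ to $A(\sigma a)$. Put $\xi_i^\sigma=\sigma\xi_i\sigma^{-1}$, and let $\mathbb L_i$ be the field generated by $\xi_i(V)$. We say \emph{most} $i$ for all but $O(d)$ indices.

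First, $\dim_{\F_2}\xi_i(V)>[\mathbb L_i:\F_2]/2$ for most $i$. To see this, define a product $\circ_\sigma$ on $\bar V$ by $\xi_j^\sigma(a\circ_\sigma b)=\xi_j^\sigma(a)\xi_j^\sigma(b)$ for all $j$. By \eqref{eq:diag} and its conjugate, $A(a)A(b)\approx A(a\circ_\sigma b)$. Taking $a,b$ generic, we see that $\xi_i(a\circ_\sigma b)=\xi_i(a)\xi_i(b)$ holds identically for most $i$. The only nonzero multiplicative forms for $\circ_\sigma$ are the $\xi_j^\sigma$. So, for each $\sigma$, the form $\xi_i^{\sigma^{-1}}$ belongs to the basis for most $i$. Averaging over $\sigma$, for most $i$ more than half of the $[\mathbb L_i:\F_2]$ conjugates of $\xi_i$ belong to the basis. They are independent and vanish on $V\cap\ker\xi_i$, which proves the assertion.

The trace form of $\mathbb L_i$ is nondegenerate, so it cannot vanish on a subspace of more than half the dimension. A nonzero bilinear form over $\F_2$ equals $1$ with probability at least $1/4$. For uniform $a,b\in V$ we conclude that
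\begin{equation}\label{eq:quarter}
\Pr\{\Tr_{\mathbb L_i/\F_2}(\xi_i(a)\xi_i(b))=1\}\ge1/4\quad\text{for most }i.
\end{equation}

Second, if $Y$ is defined over $\F_2$ and $Y\approx A(v)$, then $\xi_i(v)\in\mathbb L_i$ for most $i$. Indeed, $A(\sigma v)\approx Y\approx A(v)$ for each $\sigma$. By averaging, for most $i$ the equality $\xi_i(\sigma v)=\xi_i(v)$ holds for more than half of all $\sigma$. If $\sigma_0$ fixes $\mathbb L_i$, it then holds for some pair $\sigma,\sigma_0\sigma$. Since $\xi_i(\sigma_0\sigma v)=\sigma_0\xi_i(\sigma v)$, the automorphism $\sigma_0$ fixes $\xi_i(v)$.

Finally, fix $a,b\in V$ and take the translates in \eqref{eq:cube} with their witnesses. Each $Y_j$ with $j\ge1$ has four versions, whose sum is $A(b)A(a)$. Replace all these operators, and the $4^k$ operators $Y_0$, by diagonal approximations. For most $i$, the following hold for the $i$th diagonal entries:
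\begin{itemize}
\item the entry of every $Y_0$ lies in $\mathbb L_i$;
\item the product in \eqref{eq:lin} vanishes for every translate;
\item for each $j\ge1$, the four entries of $Y_j$ sum to $\xi_i(a)\xi_i(b)$.
\end{itemize}
Let $Z_i=\{v^2+v:v\in\mathbb L_i\}$, the additive group of elements of trace zero. If every $Y_j$ had a version with entry outside $Z_i$, the translate that selects these versions would have a nonzero product. So for some $j$ all four entries lie in $Z_i$, and $\xi_i(a)\xi_i(b)\in Z_i$. Thus, for every $a,b$, the trace in \eqref{eq:quarter} equals $1$ for only $O(d)$ indices. Averaging over $a,b$ gives $N=O(d)$.
\end{proof}

\begin{remark}
Step 2 follows the Schur complement method for matrices of multilinear forms \cite{MZ}. Step 3 may be viewed as a version of the flat extension theorem \cite{CF} that tolerates a rank defect. Neither result is used in the proof.
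\end{remark}

\section{Multiterminal Source Coding}\label{sec:msc}

Let $(X_1^n,\dots,X_M^n)$ be i.i.d.\ on a finite set. Encoder $j$ maps $X_j^n$ to a message $m_j$ in a set of size $L_j$, and its rate is $n^{-1}\log L_j$. From $\mathbf m=(m_1,\dots,m_M)$ the decoder forms a sequence $Y^n$ over a finite alphabet. For a distortion measure $d$ with values in $[0,\infty)$, put
\[
d_n=\frac1n\sum_{t=1}^nd(X_{1t},\dots,X_{Mt},Y_t).
\]
A tuple $(R_1,\dots,R_M,D)$ is \emph{$\epsilon$-achievable} if, for every $\gamma>0$, there are codes for all large $n$ with rates at most $R_j+\gamma$ and $\limsup_n\Pr\{d_n>D+\gamma\}\le\epsilon$. By concatenation, it is $0$-achievable if and only if, for every $\gamma>0$, some code has rates at most $R_j+\gamma$ and $\E d_n\le D+\gamma$. This is $fa$-achievability in the sense of \cite{YQ2}. The \emph{strong converse} asserts that every $\epsilon$-achievable tuple with $\epsilon<1$ is $0$-achievable.

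With \emph{bounded cooperation}, the encoders may run a deterministic interactive protocol before encoding. Its total length is at most $c$ bits, where $c$ may depend on $\gamma$ but not on $n$.

\begin{theorem}\label{th:two}
Let $M=2$. For every such source and distortion measure, $(R_1,R_2,D)$ is $0$-achievable without cooperation under either of the following conditions.
\begin{enumerate}
\item[\textup{(a)}] It is $0$-achievable with bounded cooperation.
\item[\textup{(b)}] For every $\gamma>0$, there are codes with rates at most $R_j+\gamma$ and product sets $A_n\times B_n$ such that $\liminf_nP^n(A_n\times B_n)>0$ and $\Pr\{d_n>D+\gamma\mid A_n\times B_n\}\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:three}
Let $M=3$ and $k\ge1$. There are a finite-alphabet memoryless source, a distortion measure with values in $\{0,1\}$, rates $R_1,R_2,R_3$, and $\delta>0$ with the following properties.
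\begin{enumerate}
\item[\textup{(a)}] For every $n\ge2$, a code with these rates has $d_n=0$ with probability at least $1-2^{-k}$.
\item[\textup{(b)}] If encoder 1 may send one bit per block to encoder 3, then for every $n\ge2$ a code with these rates has $d_n=0$ with probability one.
\item[\textup{(c)}] Every code without cooperation, of any length and with rates at most $R_j+\delta$, has $\E d_n>\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every tuple with rates in $[R_j,R_j+\delta/2]$ and $D\in[0,\delta/4]$ is thus $2^{-k}$-achievable, but not $\epsilon$-achievable for any $\epsilon<\delta/2$. So the strong converse fails on a set with nonempty interior. The code in (a) succeeds on an event determined by $X_1^n$ alone. Hence both parts of Theorem~\ref{th:two} are false for $M=3$ and, after adding constant sources, for all $M\ge3$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:two}]
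Under (a), some transcript has probability at least $2^{-c}$, and the source pairs that produce it form a product set. Fixing this transcript gives (b).

Assume (b), and apply Lemma~\ref{le:cover} to $A_n\times B_n$. Let $\mathcal E$ be the part of this set on which $d_n>D+\gamma$, so that $P^n(\mathcal E)\to0$. The encoders apply the given code to $X'$ and $Y'$. By \eqref{eq:c1} and \eqref{eq:c2}, the expected distortion with respect to the true source is at most $D+\gamma+(2\gamma+o(1))\max d$. Some realization of $(F_n,G_n)$ does as well, and $\gamma$ is arbitrary.
\end{proof}

We now construct the system of Theorem~\ref{th:three}. The three encoders will be forced to use one homomorphism. Encoder 2 will certify that it consists of copies of a single binary linear map, and encoder 1 will certify that this map passes the tests of Section~\ref{sec:rigid}. The linearity test is that of Blum, Luby and Rubinfeld \cite{BLR}. The masks and tables are adapted from secure computation \cite{Beaver} and authentication codes \cite{GMS}. The idea that one subgroup of an abelian $2$-group can encode many linear conditions is known from representation theory \cite{RS}.

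\medskip\noindent\emph{The circuit.}
Identify $\A=\F_{256}^{144}$ additively with $\F_2^s$, where $s=1152$. Let $\R=\A^n$, let $e\in\A$ be the first unit vector, and let $V=e\R$, so that $N=8n$. An $\F_2$-linear map $\Lambda=(L_1,L_2,L_3):\R\to\R^3$ determines $\ell=L_1|_V$, $P=eL_2$ and $Q=eL_3|_V$.

Fix a circuit, independent of $n$, that evaluates \eqref{eq:lin} and \eqref{eq:bil} at $(z,z')$ by following these formulas literally. Its gates are sums, products in $\R$, multiplication by $e$, and applications of the $L_\nu$. It computes $F(z)$ by squaring the single wire $\ell z$. We introduce variables $x_1,\dots,x_m\in\R$ of three kinds:
\begin{itemize}
\item two \emph{hidden} variables, which give $(z,z')=(ex_1,ex_2)$;
\item $3k$ \emph{public} variables, one for each operand;
\item one \emph{mask} for each gate that applies some $L_\nu$.
\end{itemize}

The \emph{masked circuit} receives the $x_i$, triples $u_i=(u_i^1,u_i^2,u_i^3)\in\R^3$, corrections $h_i\in\R$, and $w$. For a public $x_i$, it uses $u_i^1$ as the operand and issues the \emph{report} $p_i=x_i$. If the gate with mask $x_i$ would apply $L_\nu$ to a wire $y_i$, it returns $u_i^\nu+h_i$ instead and issues the report $p_i=y_i+x_i$. The masked circuit acts letter by letter and issues $m-2$ reports.

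\medskip\noindent\emph{The group.}
Let $\mathbf e_i$ denote unit vectors. Let $(\phi_j,v_j)_{j=1}^r$ list the pairs $(\mathbf e_i,\mathbf e_l)$ and $(\mathbf e_i-\mathbf e_l,\mathbf e_i+\mathbf e_l)$ in $\Z^m$ with $i\ne l$. Thus $\phi_j\cdot v_j=0$. Define
\begin{gather*}
G=(\Z/2^r)^m\oplus(\Z/2^{3r})^r,\qquad\chi_i(x,y)=2^{-i}\phi_i\cdot x+4^{-i}y_i\bmod1\quad(i\le r),\\
g_j=\Bigl(2^{j-1}v_j,\ -\sum_{i>j}2^{i+j-1}(\phi_i\cdot v_j)\mathbf e_i\Bigr),\qquad G_0=\langle g_1,\dots,g_r\rangle.
\end{gather*}
Substitution shows that $\chi=(\chi_1,\dots,\chi_r)$ vanishes on $G_0$. If an endomorphism $f$ of $G$ has the block $f_0$ from the first summand to itself, then
\begin{equation}\label{eq:gadget}
\chi_j(fg_j)=\tfrac12\,\phi_j\cdot f_0v_j\bmod1.
\end{equation}
Indeed, the second component of $g_j$ lies in $4^jG$, which $\chi_j$ kills. Also, every homomorphism from the first summand to the second has its image in $4^rG$.

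The \emph{reduction} of $(x,y)\in G$ is $x\bmod2$. An element of $G^s$ thus reduces to $m$ elements of $\A$, and an element of $\mathcal U=G^{3s}$ reduces to $m$ triples.

\medskip\noindent\emph{The source and the distortion.}
Let $S_1,S_2$ be independent and uniform on $G^s$, and let $S_3=S_1+S_2$. Put $X_j=(S_j,\pi_j,\tau_j)$. Here the pads $\pi_j\in\mathcal U$ and the tables $\tau_j:\mathcal U\to\{0,1\}^\lambda$ are uniform and independent of everything else. The integer $\lambda$ will be chosen large.

A reproduction letter consists of pairs $(C_j,T_j)\in\mathcal U\times\{0,1\}^\lambda$ for $j=1,2,3$, of values $\hat p_i,h_i,w\in\A$, and of two more entries $\hat S,\hat\chi$. Put $U_j=C_j-\pi_j$. The distortion is $0$ if the following four conditions hold, and $1$ otherwise.
\begin{enumerate}
\item[(D1)] $T_j=\tau_j(C_j)$ for $j=1,2,3$.
\item[(D2)] $U_1+U_2=U_3$.
\item[(D3)] $\hat S=S_2\bmod G_0^s$ and $\hat\chi=\chi(U_2)$, where $\chi$ acts componentwise.
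\item[(D4)] When $(x_i)$ and $(u_i)$ are the reductions of $S_1$ and $U_1$, the masked circuit issues the reports $\hat p_i$ and all its outputs are zero.
\end{enumerate}
The rates are $R_j=R_j^0+\log|\mathcal U|+\lambda$, where
\[
R_1^0=(m-2)s,\qquad R_2^0=s\log|G/G_0|,\qquad R_3^0=0.
\]

From now on, $S_j,U_j,C_j$ and the other symbols denote blocks of length $n$. The symbol $\eta$ stands for quantities that become arbitrarily small, uniformly in $n$ and in the code, when first $\lambda$ is chosen large and then $\delta$ small. The converse rests on the following lemma.

\begin{lemma}\label{le:commit}
Suppose a code has rates at most $R_j+\delta$ and $\E d_n\le\delta$. Then there are a homomorphism $f:G^{sn}\to G^{3sn}$ and constants $o_j$ such that
\begin{align}
\E\,d_H(U_j,fS_j+o_j)&\le\eta n\qquad(j=1,2,3),\label{eq:hom}\\
I(S_j;\mathbf m)&\le n(R_j^0+\eta)\qquad(j=1,2).\label{eq:info}
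\end{align}
\end{lemma}

\begin{proof}
Fix $j$. Run the code a second time, keeping $X_j$ and resampling the other sources independently given $S_j$. Let $(C_j',T_j')$ be the new outputs. Let $Z$ count the positions where $T_j$ is correct, plus the positions where $C_j'\ne C_j$ and $T_j'$ is correct.

Condition on everything except $\tau_j$. For each fixed value of $m_j$, the number $Z$ counts correct guesses of at most $2n$ distinct table entries, so $2^{\lambda Z}$ has mean at most $4^n$. Summing over the values of $m_j$ and using Jensen's inequality gives $\lambda\E Z\le n(R_j+\delta+2)$. On the other hand, (D1) gives $\E Z\ge n+\E\,d_H(C_j,C_j')-2\delta n$. Hence $\E\,d_H(C_j,C_j')\le\eta n$. Fixing the auxiliary randomness, we find that $U_j$ is within expected distance $\eta n$ of a function of $X_j$.

Let $\theta_j(S_j)$ be letter $t$ of this function. It depends also on the pads and tables of encoder $j$, which we draw afresh for each distinct evaluation. Put
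\[
\eta_t=\Pr\{\theta_1(S_1)+\theta_2(S_2)\ne\theta_3(S_1+S_2)\}.
\]
By (D2), the average of $\eta_t$ is at most $\eta$. For every $a$, comparison with $\theta_3(S_1+S_2+a)$ shows that the independent variables $\theta_1(S_1+a)-\theta_1(S_1)$ and $\theta_2(S_2+a)-\theta_2(S_2)$ agree except with probability $2\eta_t$. So both equal some constant $f_t(a)$ except with probability $4\eta_t$.

If $12\eta_t<1$, a union bound shows that $f_t$ is additive. Taking $a$ uniform and fixing the evaluation at $S_j$ shows that $\theta_1$ and $\theta_2$ equal $f_t$ plus constants, each except with probability $4\eta_t$. The same then holds for $\theta_3$ except with probability $9\eta_t$. If $12\eta_t\ge1$, take $f_t=0$. In both cases each error probability is at most $12\eta_t$, which proves \eqref{eq:hom}.

Next, let $\Omega$ consist of $S_1,S_2$ and the pads and tables of the encoders other than $j$. Then
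\[
H(m_j\mid S_1,S_2)=H(m_j\mid\Omega)=I(m_j;\pi_j\mid\Omega)+H(m_j\mid\Omega,\pi_j).
\]
Since $\pi_j=C_j-U_j$, Fano's inequality and \eqref{eq:hom} bound the first term below by $n(\log|\mathcal U|-\eta)$. Given $(\Omega,\pi_j)$, each value of $(C_j,\tau_j(C_j))$ has probability at most $2^{-n\lambda}$. By (D1) and Fano's inequality, the second term is at least $n(\lambda-\eta)$. Therefore $I(S_1,S_2;m_j)\le n(R_j^0+\eta)$.

The messages are independent given $(S_1,S_2)$, and $X_1$ is independent of $X_2$. So for $j=1,2$,
\[
I(S_j;\mathbf m)\le I(S_j;m_j)+I(S_1,S_2;m_3),
\]
and \eqref{eq:info} follows from $R_3^0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
(a) Identify $V$ with $\F_{256^n}$, and take the maps of Lemma~\ref{le:field}. Put $L_1=\ell e$, $L_2=P$ and $L_3=Qe$. Lift the binary matrix of $\Lambda$ to an integer matrix, which acts as a homomorphism $f:G^{sn}\to G^{3sn}$.

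Encoder $j$ sends $C_j=fS_j+\pi_j$ and $\tau_j(C_j)$, so (D1) and (D2) hold. Encoder 2 also sends $S_2\bmod G_0^{sn}$. This determines $\chi(U_2)=f\chi(S_2)$, so (D3) holds.

We have $u_i=\Lambda x_i$, and the operands are the images under $\ell$ of independent uniform elements $a_j,b_j,c_j\in V$. With probability $1-2^{-k}$, Lemma~\ref{le:field} supplies a witness $w$, which is a function of the public variables. Encoder 1 evaluates the circuit with this witness and sends the $m-2$ reports. The decoder recovers $w$ and sets $h_i=L_\nu p_i$. Then $u_i^\nu+h_i=L_\nu y_i$, so the masked circuit agrees with the true circuit and (D4) holds.

(b) Fix $c^*\in V$ of trace one. Let $S^*$ reduce to $c^*$ in the public variable of $\gamma_1$, and to zero in all other variables. Encoder 1 sends the bit $\Tr(a_1b_1+c_1)$ to encoder 3. If this bit is $1$, both use $f(S_j+S^*)$ in place of $fS_j$. This preserves (D2) and replaces $\gamma_1$ by $\ell(c_1+c^*)$, so a witness always exists. The decoder computes the bit from the public variables.

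(c) Suppose that a code has rates at most $R_j+\delta$ and $\E d_n\le\delta$. By concatenation, we may assume that $n$ is as large as we wish. Take $f$ from Lemma~\ref{le:commit}.

The pair $(S_2\bmod G_0^{sn},\chi(fS_2+o_2))$ is a function of $S_2$ with entropy $nR_2^0+\log|\chi f(G_0^{sn})|$. By (D3), \eqref{eq:hom} and Fano's inequality, its entropy given $\mathbf m$ is at most $\eta n$. Thus \eqref{eq:info} gives
\[
\log|\chi f(G_0^{sn})|\le\eta n.
\]
Let $y$ collect the components of $S_1$ in the second summand of $G$. The reduction of $fS_1+o_1$ has the form
\[
u_i=\sum_l\Lambda_{il}x_l+b_i(y),
\]
with binary matrices $\Lambda_{il}$. Applying \eqref{eq:gadget} to the entries of $f$ shows that $\sum_{i,l}\phi_{j,i}v_{j,l}\Lambda_{il}$ has rank at most $\eta n$ for every $j$. By the choice of the pairs $(\phi_j,v_j)$, all the matrices $\Lambda_{il}$ with $i\ne l$, and all the matrices $\Lambda_{ii}-\Lambda_{11}$, have rank at most $\eta n$.

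Let $\Pi$ be a projection onto the intersection of their kernels. Put $\Lambda=\Lambda_{11}\Pi$ and $J=(y,((I-\Pi)x_l)_l)$, and write $x=(x_1,\dots,x_m)$. Then
\begin{equation}\label{eq:scalar}
u_i=\Lambda x_i+b_i'(J),\qquad I(x;J)\le\eta n,
\end{equation}
and $J$ is independent of $(\Lambda x_i)_i$. In particular, the law of the operands $\omega$ obtained from these $u_i$ has the invariance required in Lemma~\ref{le:rigid}.

Run the masked circuit with these $u_i$ and with the decoder's $h_i$ and $w$. Let $\Theta$ consist of its reports and outputs, together with $(h_i)$, $w$ and $J$. By (D4) and \eqref{eq:hom}, on all but an expected $\eta n$ letters the reports equal $\hat p_i$ and the outputs vanish. So $H(\Theta\mid\mathbf m,J)\le\eta n$. As $x$ and $J$ are functions of $S_1$,
\[
I(x;\Theta)\le I(x;J)+I(S_1;\mathbf m)+\eta n\le n(m-2)s+\eta n,
\]
and therefore
\begin{equation}\label{eq:lower}
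H(x\mid\Theta)\ge2sn-\eta n.
\end{equation}

Now condition on $\Theta$, which fixes $\omega$ and $w$. Since $x_i=y_i+p_i$, \eqref{eq:scalar} shows that each masked gate returns $L_\nu y_i$ plus a constant. Hence $(x_1,x_2)$ determines all the masks, one after another. Moreover, each output is an affine or biaffine function of $(z,z')$, whose linear or bilinear part is the corresponding test map. For $QF+I$, this uses $(\ell z+o)^2=(\ell z)^2+o^2$.

An affine map takes no value more often than its linear part vanishes. Applying this in each argument in turn gives the same statement for a biaffine map and its bilinear part. The outputs are fixed by $\Theta$, so at most $2^{2sn-\Delta(\omega)}$ values of $x$ are possible. Together with \eqref{eq:lower}, this gives $\E\Delta(\omega)\le\eta n$. Lemma~\ref{le:rigid} now yields
\[
8n\le C_k(1+\eta n).
\]
Choose $\lambda$ and then $\delta$ so that $C_k\eta<1$. The inequality is then false for large $n$, which proves (c).
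\end{proof}

\end{document}
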